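\documentclass{llncs}

\usepackage{amssymb,amsmath}
\usepackage[utf8]{inputenc}
\usepackage{xspace}

\newcommand{\NE}{\textsc{ne}\xspace}
\newcommand{\wm}{w_{min}}
\newcommand{\diam}{\mathit{diam}}

\title{Celebrities and Strangers: Distances in Equilibria of Celebrity Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
In the celebrity games of \`Alvarez, Blesa, Duch, Messegu\'e and Serna, weighted players buy links at cost $\alpha$ and pay for every player left beyond a critical distance $\beta$. Those authors showed that a connected Nash equilibrium graph that is not a tree has diameter greater than $\beta/2$ and at most $2\beta+1$. We determine, for every $\beta\geq 2$, how far these bounds can be improved: the diameters of such graphs are exactly the integers $D$ with $\beta/2<D\leq 2\beta-1$. The upper bound follows from an argument of de la Haye, Lenzner, Schmand and Schr\"oder, who also attained it for $\beta=2$. We give a matching construction for every $\beta$, and the construction is universal: a connected graph is an isometric subgraph of some equilibrium graph if and only if its diameter is at most $2\beta-1$. The equilibrium containing it can be taken to be strict, either with unit weights or with a single celebrity. When all players are celebrities, the same characterization holds with $\beta$ in place of $2\beta-1$. The number of players, and the link cost in the unit-weight games, are large and depend on $\beta$ and on the embedded graph.
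\end{abstract}

\section{Introduction}

Network creation games, which go back to \cite{FLMPS}, describe networks whose links are bought by selfish nodes. Much of their theory concerns how far apart two nodes can remain once nobody wishes to change her links.

In a \emph{celebrity game} \cite{ABDMS} every player has a positive weight. A player pays $\alpha$ for each link that she buys, and she also pays the weight of each player at distance greater than $\beta$ from her. A player of weight greater than $\alpha$ is a \emph{celebrity}. If all players are celebrities, the Nash equilibria (\NE) are those of the bounded-distance game MaxBD of \cite{BGP}. For $\beta\geq2$, the diameter of a connected \NE graph is bounded in \cite{ABDMS} by $2\beta+1$ in general, by $2\beta$ if there is a celebrity, and by $\beta$ if all players are celebrities. It is also shown there that \NE trees have diameter at most $\beta+1$, and that all other connected \NE graphs have diameter greater than $\beta/2$.

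De la Haye et al.~\cite{HLSS} studied the case $\beta=2$ with unit weights. They lowered the upper bound from $5$ to $3$, gave an equilibrium of diameter $3$, and extended their upper bounds to larger $\beta$ with equal weights. To our knowledge, no published example shows that the factor $2$ in front of $\beta$ is needed. The difficulty is that a player who is far from another one is also far from a whole region around her. The links of that region must be valuable enough for their owners to keep them, and yet no link into the region may be worth buying.

Our results, for every $\beta\geq 2$, are the following.
\begin{itemize}
\item For every $D$ with $\beta\leq D\leq 2\beta-1$ and every graph $F$, some game with unit weights has a strict \NE whose graph $G$ has diameter $D$, contains $F$, and satisfies $d_G=\min\{d_F,D\}$ on $F$. The owners of the links of $F$ can be prescribed, and one player can be made a celebrity (Theorem~\ref{thm:main}). The number of players and $\alpha$ are large in terms of $\beta$ and $F$.
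\item The diameters of connected \NE graphs other than trees are exactly the integers $D$ with $\beta/2<D\leq 2\beta-1$ (Corollary~\ref{cor:spectrum}). In particular, the bounds $2\beta+1$ and $2\beta$ of \cite{ABDMS} can both be lowered to $2\beta-1$, and by Theorem~\ref{thm:main} neither can be lowered further.
\item A connected graph is an isometric subgraph of some \NE graph if and only if its diameter is at most $2\beta-1$. For games in which all players are celebrities, and for MaxBD games, the threshold is $\beta$ (Corollary~\ref{cor:universal}). Thus the diameter bound is the only restriction on the isometric subgraphs of equilibria that holds for all weights and link costs.
\end{itemize}

We build on two recent works. Cames van Batenburg and Korsky \cite{CK} used flags of subspaces to construct graphs that asymptotically attain the Moore bound. Alimi, Bil\`o, Gawendowicz and Lenzner \cite{ABGL} proved that a variant of these graphs, due to Isham et al.~\cite{ILMP}, is a strict equilibrium of the game of \cite{FLMPS}. From \cite{ABGL} we take the use of private targets, the estimate on the overlap of two balls, and the random choice of owners. In their networks everybody is within the distance that plays the role of $\beta$, so the difficulty described above does not arise.

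Our main new step is to delete all the vertices that use a proper subspace containing a fixed subspace $L$. The dimension of $L$ determines the new diameter exactly, while the vertices that a player loses from sight are spread so thinly that no single link recovers many of them. Products of the resulting graph then contain any given $F$, and identifying a few random vertices creates the celebrity.

Section~\ref{sec:model} fixes the notation and Section~\ref{sec:upper} gives the upper bound. In Section~\ref{sec:rigid} we give a sufficient condition for a graph to be a \NE graph. Section~\ref{sec:flags} studies the graph of flags that avoid $L$, and Section~\ref{sec:main} derives the main results. Section~\ref{sec:conclu} lists some open problems.

\section{The Model}
\label{sec:model}

All graphs are finite and nonempty. We write $d_G(u,v)$ for the distance in $G$, which is infinite between different components, and $\diam(G)$ for the diameter. A subgraph $F$ of $G$ is \emph{isometric} if $d_F=d_G$ on $V(F)$. An \emph{oriented graph} is a simple graph with a direction on each edge; its distances ignore the directions. An \emph{$r$-walk} is a walk with exactly $r$ steps.

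\begin{definition}[\cite{ABDMS}]
A \emph{celebrity game} $\langle V,(w_u)_{u\in V},\alpha,\beta\rangle$ consists of a set $V$ of $n$ players, weights $w_u>0$, a link cost $\alpha>0$ and an integer critical distance $\beta$. In a strategy profile $S$, each player $u$ buys links to a set $S_u\subseteq V\setminus\{u\}$. The outcome graph $G[S]$ has the edge $uv$ when $v\in S_u$ or $u\in S_v$. The cost of $u$ is
\[
c_u(S)=\alpha|S_u|+\sum_{v\,:\,d_{G[S]}(u,v)>\beta}w_v .
\]
\end{definition}

Throughout the paper $\beta\geq2$. We put $\wm=\min_u w_u$ and $\Delta(S_{-u},S'_u)=c_u(S_{-u},S'_u)-c_u(S)$. The profile $S$ is a \NE if $\Delta(S_{-u},S'_u)\geq0$ for all $u$ and all $S'_u\neq S_u$, and a \emph{strict} \NE if all these inequalities are strict. The outcome graph of a \NE is a \emph{\NE graph}. An orientation of a graph defines the profile in which each edge is bought by its tail.

Two kinds of sets measure the value of a link. For a vertex $z$ and an edge $xy$ of $G$, let
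\begin{align*}
B_G(z)&=\{t \mid d_G(z,t)\leq\beta-1\},\\
T_G(x,y)&=\{t\mid d_G(x,t)\leq\beta<d_{G-xy}(x,t)\}.
\end{align*}
Following \cite{ABGL}, we call the members of $T_G(x,y)$ \emph{private targets}. Every path of length at most $\beta$ from $x$ to one of them starts with $xy$. Hence $T_G(x,y)\subseteq B_G(y)\setminus\{x\}$, and for fixed $x$ these sets are pairwise disjoint.

\section{An upper bound on distances in equilibrium}
\label{sec:upper}

The following argument is that of \cite[Lemma 10]{HLSS}. We include it to show that it does not need equal weights.

\begin{proposition}\label{prop:upper}
In a \NE graph, two players in the same component are at distance at most $2\beta-1$.
\end{proposition}

\begin{proof}
Let $S$ be a \NE, let $G=G[S]$, and suppose that $2\beta\leq d_G(u,v)<\infty$.

Assume that some player $x$ buys a link to $u$. Since $x$ does not drop it, $T_G(x,u)$ has weight at least $\alpha$. The set $B_G(u)$ contains $T_G(x,u)$ and also $x$, so its weight exceeds $\alpha$. All its members are farther than $\beta$ from $v$, and therefore $v$ gains by buying a link to $u$. This is impossible, so nobody buys a link to $u$. By symmetry nobody buys a link to $v$, and $S_v$ is the nonempty set of neighbors of $v$.

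Let $u$ change her strategy to $S_v$. Paths of length at most $\beta$ from $v$ avoid $u$. Hence $u$ is now within distance $\beta$ of every player who was within distance $\beta$ of $v$, including $v$ itself, which is at distance $2$. As $v$ was paying $w_u$, we obtain $c_u(S)\leq c_u(S_{-u},S_v)\leq c_v(S)-w_u$. Symmetrically $c_v(S)\leq c_u(S)-w_v$, a contradiction.
\qed
\end{proof}

\section{A sufficient condition for equilibrium}
\label{sec:rigid}

The first three conditions below follow \cite[Section 2]{ABGL}. The fourth one is needed when the diameter exceeds $\beta$.

\begin{definition}
Let $P,\varepsilon>0$. A simple graph $G$ is \emph{$(P,\varepsilon)$-rigid} if:
\begin{description}
\item[(R1)] $|T_G(x,y)|\geq(1-\varepsilon)P$ for every vertex $x$ and every neighbor $y$ of $x$;
\item[(R2)] $|B_G(z)|\leq(1+\varepsilon)P$ for every $z$;
\item[(R3)] $|B_G(y)\cap B_G(z)|\leq\varepsilon P$ whenever $y\neq z$;
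\item[(R4)] $|\{t\in B_G(z)\mid d_G(x,t)>\beta\}|\leq\varepsilon P$ for all $x$ and $z$.
\end{description}
It is \emph{$(P,\varepsilon)$-rigid with center $o$} if every vertex is within distance $\beta$ of the vertex $o$ and these conditions hold, except possibly (R1) for $x=o$ and (R2) for $z=o$.
\end{definition}

\begin{proposition}\label{prop:stable}
Let $G$ have $n$ vertices and be $(P,\varepsilon)$-rigid with center $o$. Let $F$ be an oriented subgraph of $G-o$ with $k$ vertices, and assume that
\[
\varepsilon\leq\min\Bigl\{\frac1{100k},\frac1{1000\ln n}\Bigr\}.
\]
Then the orientation of $F$ extends to an orientation $S$ of $G$ with the following property. If $\alpha=3P/4$, $w_o\geq1$ and all other weights are $1$, then for every player $x$ and every strategy $S'_x$,
\[
\Delta(S_{-x},S'_x)\geq\frac{\alpha}{5}\,|S_x\mathbin{\triangle}S'_x| .
\]
\end{proposition}

\begin{proof}
Orient the edges at $o$ towards $o$, and the edges of $F$ as prescribed. Orient all other edges independently and uniformly at random.

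Let $x\neq o$, and let $z\neq x$ be nonadjacent to $x$. For each $t\in B_G(z)$ with $1\leq d_G(x,t)\leq\beta$, fix a shortest path from $x$ to $t$. Let $m_y(x,z)$ be the number of these paths that start with the edge $xy$. Their ends lie in $B_G(y)\cap B_G(z)$, so $m_y(x,z)\leq\varepsilon P$ by (R3).

If $z\neq o$, then (R2) gives $\sum_y m_y(x,z)\leq(1+\varepsilon)P$, and so $\sum_y m_y(x,z)^2\leq2\varepsilon P^2$. Consider the sum $\sum_{y\in S_x}m_y(x,z)$. At most $k$ edges at $x$ are not oriented at random, and they contribute at most $k\varepsilon P$. The contribution of the others has mean at most $(1+\varepsilon)P/2$. By Hoeffding's inequality \cite{H}, it exceeds its mean by $P/20$ with probability at most
\[
\exp\Bigl(-\frac{2(P/20)^2}{2\varepsilon P^2}\Bigr)=\exp\Bigl(-\frac1{400\varepsilon}\Bigr)\leq n^{-5/2}.
\]
There are fewer than $n^2$ pairs $(x,z)$. We may therefore fix $S$ so that
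\begin{equation}\label{eq:half}
\sum_{y\in S_x}m_y(x,z)\leq0.57P
\end{equation}
for all distinct nonadjacent $x,z\neq o$.

The center has cost $0$ and buys nothing, so the claim holds for her. Let a player $x\neq o$ deviate, and put $R=S_x\setminus S'_x$ and $N=S'_x\setminus S_x$. First remove her links to $R$, and let $K$ be the set of vertices that are still within distance $\beta$ of $x$. By (R1), at least $(1-\varepsilon)P|R|$ vertices have been lost.

Now add the links to $N$. If $z\in N$ is adjacent to $x$ in $G$, then $z$ owns that edge and the graph does not change. A shortest path from $x$ does not return to $x$. Hence every vertex gained lies in $B_G(z)\setminus K$ for some $z\in N$ not adjacent to $x$ in $G$. For such a $z$, (R4) gives
\[
|B_G(z)\setminus K|\leq\varepsilon P+\sum_{y\in R}m_y(x,z).
\]
This is at most $0.6P$ if $z\neq o$, by \eqref{eq:half}, and at most $\varepsilon P+\varepsilon P|R|$ if $z=o$.

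In total, the number of players farther than $\beta$ from $x$ grows by at least $(1-2\varepsilon)P|R|-0.6P|N|$. Their weight grows at least as much, because $o$ was not among them before the deviation. Thus
\begin{align*}
\Delta(S_{-x},S'_x)&\geq0.75P(|N|-|R|)+0.9P|R|-0.6P|N|\\
&=0.15P(|R|+|N|),
\end{align*}
which is the claim.
\qed
\end{proof}

\section{Flags that avoid a subspace}
\label{sec:flags}

Let $q$ be a prime power and $U=\mathbb F_q^{\beta+1}$. We define a graph $X$, with loops. Its vertices are the sequences $x=(x_0,x_1,\dots,x_{\beta+1})$ of subspaces of $U$ such that $\dim x_i=i$ for all $i$ and $x_{i-1}\subset x_{i+1}$ for $1\leq i\leq\beta$. Two vertices $x$ and $y$ are adjacent when
\[
x_i\subset y_{i+1}\quad\text{and}\quad y_i\subset x_{i+1}\qquad(0\leq i\leq\beta).
\]
Thus a vertex consists of one odd and one even flag of \cite{CK}, with no relation between them. Pairing the two sides of a bipartite graph in this way is a known device in the degree--diameter problem \cite{D,ILMP}. It allows us to treat odd and even $\beta$ together.

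A neighbor $y$ of $x$ is obtained by choosing, independently for $1\leq i\leq\beta$, one of the $q+1$ subspaces $y_i$ strictly between $x_{i-1}$ and $x_{i+1}$. Every such choice is a vertex, since $y_{i-1}\subset x_i\subset y_{i+1}$. So each vertex has $(q+1)^\beta$ neighbors. A vertex has a loop exactly when it is a \emph{complete flag}, that is, when $x_i\subset x_{i+1}$ for all $i$.

Following the inclusions from both ends of an $r$-walk $x^0,\dots,x^r$, we get
\begin{equation}\label{eq:meet}
x^0_a+x^r_b\subseteq x^{\beta-a}_\beta\qquad\text{if }0\leq a,b\leq\beta\text{ and }a+b+r=2\beta .
\end{equation}

Fix an integer $D$ with $\beta\leq D\leq2\beta-1$, and a subspace $L\subseteq U$ of dimension $2\beta+1-D$. This dimension is between $2$ and $\beta+1$. Let $Y$ be the subgraph of $X$ induced by
\[
\{x\mid L\not\subseteq x_i\text{ for all }i\leq\beta\}.
\]
For $D=\beta$ we have $L=U$ and $Y=X$.

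We begin with a criterion for the existence of a walk in $Y$. Its case $L=U$, $r=\beta$ is essentially \cite[Lemma 2.1]{CK}. Call a pair $(a,b)$ \emph{$r$-admissible} if $0\leq a,b\leq\beta$ and $a+b+r$ is even and at most $2\beta$.

\begin{lemma}\label{lem:route}
Let $x,z\in V(Y)$ and $r\geq0$. Suppose that every $r$-admissible pair $(a,b)$ satisfies
\[
\text{\rm(i)}\ \ L\not\subseteq x_a+z_b,\qquad
\text{\rm(ii)}\ \ \dim(x_a+z_b)\leq\max\Bigl\{a,b,\frac{a+b+r}2\Bigr\}.
\]
Then $Y$ contains an $r$-walk from $x$ to $z$. Condition {\rm(ii)} always holds when $r\geq\beta$.
\end{lemma}

\begin{proof}
If $r\geq\beta$, then $a+b\leq2\beta-r\leq r$, and hence $a+b\leq(a+b+r)/2$. This gives the last assertion.

We prove the first one by induction on $r$. For $r=0$, condition (ii) with $a=b$ gives $x=z$. Suppose that $x,z$ satisfy the conditions for $r+1$. We construct a neighbor $y\in V(Y)$ of $x$ such that $y,z$ satisfy them for $r$. For $a=0$ there is nothing to check, since $z\in V(Y)$.

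Fix $1\leq a\leq\beta$, and let $I$ be the set of all $b$ such that $(a,b)$ is $r$-admissible. The members of $I$ have the same parity, so the spaces $M_b=x_{a-1}+z_b$, $b\in I$, form a chain. The pair $(a-1,b)$ is $(r+1)$-admissible. Writing $h_b=(a+b+r)/2$, we therefore have
\begin{equation}\label{eq:M}
L\not\subseteq M_b\qquad\text{and}\qquad\dim M_b\leq\max\{a,b,h_b\}.
\end{equation}
Call $b\in I$ \emph{free} if $M_b\cap x_{a+1}=x_{a-1}$.

\smallskip\noindent
\emph{Case 1: some $b\in I$ is not free.}
Let $b_0$ be the least one, and choose $y_a$ with $x_{a-1}\subset y_a\subseteq M_{b_0}\cap x_{a+1}$. For $b\geq b_0$ we have $y_a+z_b=M_b$, so (i) and (ii) follow from \eqref{eq:M}. The space $y_a$ and the spaces $y_a+z_b$ with $b<b_0$ lie in $M_{b_0}$, so they do not contain $L$.

\smallskip\noindent
\emph{Case 2: every $b\in I$ is free.}
Let $M$ be the largest $M_b$, or $M=x_{a-1}$ if $I$ is empty. Then $L\not\subseteq M$ and $\dim(M+x_{a+1})=\dim M+2$. For two different choices of $y_a$, the spaces $M+y_a$ intersect in $M$. So we can choose $y_a$ with $L\not\subseteq M+y_a$. Again neither $y_a$ nor any $y_a+z_b$, $b\in I$, contains $L$.

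\smallskip
In both cases it remains to check (ii) for free $b$. For such a $b$,
\[
\dim(y_a+z_b)=\dim(x_{a+1}+z_b)-1\leq\max\{a+1,b,h_b+1\}-1 .
\]
The inequality is the hypothesis if $(a+1,b)$ is $(r+1)$-admissible. Otherwise $a=\beta$ or $h_b=\beta$, and it holds because $\dim U=\beta+1$. This proves (ii) and completes the induction.
\qed
\end{proof}

\begin{lemma}\label{lem:path}
Any two vertices of $Y$ are joined by a $D$-walk in $Y$. Moreover, $Y$ contains a path $\pi^0,\dots,\pi^D$, with a loop at each vertex, such that $d_Y(\pi^0,\pi^D)=D$.
\end{lemma}

\begin{proof}
A $D$-admissible pair has $a+b\leq2\beta-D<\dim L$. So the first assertion follows from Lemma~\ref{lem:route}.

Put $b=2\beta-D$ and write $L=L_1\oplus L_2$, with $\dim L_1=1$ and $\dim L_2=b$. Each summand lies in a hyperplane that does not contain $L$. Hence there are complete flags $x,z\in V(Y)$ with $x_1=L_1$ and $z_b=L_2$. Take a walk $x=x^0,\dots,x^D=z$ in $Y$, and put $x^{D+1}=z$. For $0\leq s\leq D$ define
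\[
\pi^s_i=\begin{cases}x^s_i&\text{if $i+s$ is odd,}\\ x^{s+1}_i&\text{if $i+s$ is even.}\end{cases}
\]
As $x^s$ and $x^{s+1}$ are adjacent vertices of $Y$, the sequence $\pi^s$ is a complete flag in $Y$. The complete flags $\pi^s$ and $\pi^{s+1}$ agree at all indices of one parity, so they are adjacent. Also $\pi^0_1=L_1$ and $\pi^D_b=L_2$.

If $d_Y(\pi^0,\pi^D)<D$, then, using the loop at $\pi^0$, we get a $(D-1)$-walk in $Y$ from $\pi^0$ to $\pi^D$. Since $1+b+(D-1)=2\beta$, by \eqref{eq:meet} some vertex $y$ of this walk has $L\subseteq y_\beta$. This contradicts the definition of $Y$.
\qed
\end{proof}

Taking $D=\beta$ in this lemma and counting the $\beta$-walks from one vertex, we obtain
\begin{equation}\label{eq:order}
|V(X)|\leq(q+1)^{\beta^2}.
\end{equation}

We turn to typical walks. A \emph{random walk} moves at each step to a uniformly random neighbor in $X$. In the rest of this section an event is \emph{likely} if its probability is $1-O(1/q)$, where the constant depends only on $\beta$. The next lemma is the calculation behind the overlap estimate of \cite{ABGL}, stated for an arbitrary subspace.

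\begin{lemma}\label{lem:drift}
Let $z\in V(X)$, let $1\leq i\leq\beta$, and let $A\neq z_i$ be a subspace of dimension $i$. If $t$ is the end of a random $(\beta-1)$-walk from $z$, then it is likely that $A\oplus t_{\beta+1-i}=U$.
\end{lemma}

\begin{proof}
Let $z=z^0,\dots,z^{\beta-1}=t$ be the walk, and put $f_s(j)=\dim(A\cap z^s_j)$. For $1\leq j\leq\beta$ consider the equation
\begin{equation}\label{eq:rule}
f_{s+1}(j)=\max\{f_s(j-1),\,f_s(j+1)-1\}.
\end{equation}
If $f_s(j+1)-f_s(j-1)$ is $0$ or $2$, it holds for every choice of $z^{s+1}_j$. If this difference is $1$, it fails only for $z^{s+1}_j=z^s_{j-1}+(A\cap z^s_{j+1})$. So \eqref{eq:rule} holds for all $s$ and $j$ with probability at least $1-\beta^2/(q+1)$.

In that event we claim that, whenever $0\leq j\leq\beta+1$ and $i+j+s$ is even,
\[
f_s(j)\leq\max\Bigl\{0,\ i+j-\beta-1,\ \frac{i+j-s-2}{2}\Bigr\}.
\]
For $s=0$ and $j=i$ this follows from $A\neq z_i$. For $s=0$ and $|j-i|\geq2$ it follows from $f_0(j)\leq\min\{i,j\}$. It always holds for $j=0$ and $j=\beta+1$, where $f_s(j)$ is $0$ and $i$ respectively. The other cases follow from \eqref{eq:rule} by induction on $s$. Taking $s=\beta-1$ and $j=\beta+1-i$ gives $A\cap t_{\beta+1-i}=0$.
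\qed
\end{proof}

The last statement of the following lemma is the reason why deleting vertices from $X$ does not make new links attractive. It holds for every pair $x,z$, however far apart they are in $Y$.

\begin{lemma}\label{lem:typical}
Let $x,z\in V(Y)$, and let $t$ be the end of a random $(\beta-1)$-walk from $z$. Each of the following statements is likely.
\begin{enumerate}
\item The walk stays in $Y$.
\item If $x\neq z$, there is no $(\beta-1)$-walk from $x$ to $t$ in $X$.
\item If $x$ and $z$ are adjacent, possibly by a loop, then the walk preceded by $x$ is the only $\beta$-walk from $x$ to $t$ in $X$.
\item There is a $\beta$-walk from $x$ to $t$ in $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Statement 1.} Let $y$ be a random neighbor of a vertex $v$ of $Y$. For $i<\beta$ we have $y_i\subset v_{i+1}$, so $L\not\subseteq y_i$. Two choices of $y_\beta$ intersect in $v_{\beta-1}$, so at most one of them contains $L$. Thus each step leaves $Y$ with probability at most $1/(q+1)$.

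\smallskip\noindent
\emph{Statement 2.} By \eqref{eq:meet}, if there is a $(\beta-1)$-walk from a vertex $y$ to $t$, then $y_i$ and $t_{\beta+1-i}$ lie in a common hyperplane. Hence
\begin{equation}\label{eq:nonzero}
y_i\cap t_{\beta+1-i}\neq0\qquad(1\leq i\leq\beta).
\end{equation}
Choose $i$ with $x_i\neq z_i$. By Lemma~\ref{lem:drift} with $A=x_i$, it is likely that \eqref{eq:nonzero} fails for $y=x$.

\smallskip\noindent
\emph{Statement 3.} We first show, for any adjacent $x,z\in V(X)$, that $z$ is likely to be the only neighbor of $x$ with a $(\beta-1)$-walk to $t$. For each $1\leq i\leq\beta$ choose $A_i\neq z_i$ strictly between $x_{i-1}$ and $x_{i+1}$. It is likely that $A_i\oplus t_{\beta+1-i}=U$ for all $i$. In that event $x_{i+1}\cap t_{\beta+1-i}$ has dimension $1$ and is not contained in $x_{i-1}$. A neighbor $y$ of $x$ that satisfies \eqref{eq:nonzero} must then have $y_i=x_{i-1}+(x_{i+1}\cap t_{\beta+1-i})$ for all $i$. So there is only one such neighbor, namely $z$.

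Now write $x^0=x$, $x^1=z,\dots,x^\beta=t$, and continue the random walk up to $x^{2\beta-1}$. By the previous paragraph, it is likely that for each $0\leq s<\beta$ the vertex $x^{s+1}$ is the only neighbor of $x^s$ with a $(\beta-1)$-walk to $x^{s+\beta}$. Suppose that another $\beta$-walk from $x$ to $t$ first differs from ours at step $s+1$. Extending it by $x^{\beta+1},\dots,x^{\beta+s}$ would give a second such neighbor.

\smallskip\noindent
\emph{Statement 4.} By Statement 1 and Lemma~\ref{lem:route}, it suffices to show that $L\not\subseteq x_a+t_b$ is likely for each $\beta$-admissible pair $(a,b)$. Since $x_a\subseteq x_{\beta-b}$, we may assume that $a=\beta-b$. For $b=0$ the assertion is $L\not\subseteq x_\beta$, which holds.

Let $1\leq b\leq\beta$. Neither $x_a$ nor $z_{a+1}$ contains $L$, and a vector space is not the union of two proper subspaces. So there is a vector $p\in L$ outside both. The space $A=x_a+\langle p\rangle$ has dimension $a+1$ and differs from $z_{a+1}$. By Lemma~\ref{lem:drift}, it is likely that $x_a+\langle p\rangle+t_b=U$. As $\dim(x_a+t_b)\leq\beta$, this implies $p\notin x_a+t_b$.
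\qed
\end{proof}

\section{Nash equilibrium graphs with prescribed distances}
\label{sec:main}

Let $F$ be a graph with $k$ vertices. Let $X^k$ be the graph whose vertices are the $k$-tuples of vertices of $X$, two tuples being adjacent when they are adjacent in every coordinate. Define $Y^k$ in the same way, and let $Q$ be $Y^k$ with its loops removed. Put
\[
\delta=(q+1)^{\beta k}\qquad\text{and}\qquad P=\delta^{\beta-1}.
\]
Each vertex of $X^k$ has $\delta$ neighbors and is the start of $P$ walks with $\beta-1$ steps. By \eqref{eq:order}, $|V(Q)|\leq\delta^\beta=\delta P$. From now on, the constants in $O(\cdot)$ depend only on $\beta$ and $k$.

The embedding in the next lemma is the classical embedding of a graph in a strong product of paths \cite{NR}.

\begin{lemma}\label{lem:product}
The graph $Q$ is $(P,O(1/q))$-rigid and has diameter at most $D$. It contains a copy of $F$ on which $d_Q=\min\{d_F,D\}$.
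\end{lemma}

\begin{proof}
Lemma~\ref{lem:path} gives a $D$-walk in each coordinate, so $\diam(Q)\leq D$. Index the coordinates by $V(F)$, and map $v\in V(F)$ to
\[
\iota(v)=\bigl(\pi^{\min\{d_F(u,v),D\}}\bigr)_{u\in V(F)}.
\]
Since every $\pi^s$ has a loop, adjacent vertices have adjacent images in $Y^k$. Hence $d_Q(\iota(u),\iota(v))\leq\min\{d_F(u,v),D\}$. Since $d_Y(\pi^0,\pi^s)=s$, projecting on the coordinate $u$ gives the reverse inequality. In particular $\iota$ is injective.

A ball of radius $\beta-2$ in $Q$ has at most $2\delta^{\beta-2}=O(P/q)$ vertices. All other members of $B_Q(z)$ are ends of $(\beta-1)$-walks from $z$. This proves (R2).

The coordinates of a random walk in $X^k$ are random walks in $X$, so Lemma~\ref{lem:typical} applies to each of them. If the end of a random $(\beta-1)$-walk from $z$ has some property with probability $O(1/q)$, then only $O(P/q)$ members of $B_Q(z)$ have that property. Thus Statement 2, applied in a coordinate where $y$ and $z$ differ, shows that only $O(P/q)$ members of $B_Q(z)$ are at distance exactly $\beta-1$ from $y$. This gives (R3). In the same way Statement 4, applied in all coordinates, gives (R4).

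Finally, let $xy$ be an edge of $Q$. By Statements 1 and 3, all but $O(P/q)$ of the $(\beta-1)$-walks from $y$ stay in $Y^k$ and, when preceded by $x$, form the only $\beta$-walk from $x$ to their end. These walks have distinct ends, all in $B_Q(y)$. By (R3), only $O(P/q)$ of the ends are in $B_Q(x)$. The others belong to $T_Q(x,y)$, which proves (R1).
\qed
\end{proof}

In a \NE, a celebrity must be within distance $\beta$ of everybody. We create such a vertex without changing the distances on $F$.

\begin{lemma}\label{lem:center}
For all sufficiently large $q$ there is a graph $G$, with at most $\delta^\beta$ vertices and diameter at most $D$, that is $(P,O(1/q))$-rigid with a center $o$. Moreover, $G-o$ contains a copy of $F$ on which $d_G=\min\{d_F,D\}$.
\end{lemma}

\begin{proof}
Identify $F$ with its copy in $Q$. By the proof of Statement 1 of Lemma~\ref{lem:typical}, every vertex of $Q$ has $(1-O(1/q))\delta$ neighbors. By (R1), it therefore has $(1-O(1/q))\delta P$ vertices within distance $\beta$. Recall that $|V(Q)|\leq\delta P$. It follows that a uniformly random vertex is farther than $\beta$ from a given vertex with probability $O(1/q)$. By (R2), it is within distance $\beta-1$ of a given vertex with probability $O(1/\delta)$.

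Choose $\tau=k\beta^2+1$ vertices independently and uniformly, and let $H$ be the set that they form. The probability that some vertex is farther than $\beta$ from all of $H$ is at most $(q+1)^{k\beta^2}\cdot O(q^{-\tau})=O(1/q)$. The probability that some vertex of $F$ is within distance $\beta-1$ of $H$ is $O(1/\delta)$. Fix $H$ so that neither happens.

Let $G$ be obtained by identifying all of $H$ into one vertex $o$, and discarding loops and repeated edges. Let $\varphi:V(Q)\to V(G)$ be the identification map. It does not increase distances, so $\diam(G)\leq D$ and every vertex is within distance $\beta$ of $o$. A path of $G$ that avoids $o$ is a path of $Q$, and a path that starts at $o$ comes from a path of $Q$ that starts in $H$. In particular, a path through $o$ between two vertices of $F$ has length at least $2\beta>D$. So the distances on $F$ are unchanged.

Let $Z$ be the ball of radius $\beta-2$ around $o$ in $G$. Then $|Z|\leq2\tau\delta^{\beta-2}=O(P/q)$, and every vertex $z$ of $G$ satisfies
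\[
B_G(z)\subseteq Z\cup\bigcup_{z'\in\varphi^{-1}(z)}B_Q(z').
\]
The union has one term if $z\neq o$, and at most $\tau$ terms if $z=o$. Hence (R2) for $z\neq o$, (R3) and (R4) follow from the same properties of $Q$.

For (R1), let $xy$ be an edge of $G$ with $x\neq o$. It comes from an edge $xy'$ of $Q$. Every $t\in T_Q(x,y')\setminus H$ lies in $B_G(y)$. If such a $t$ is not in $T_G(x,y)$, then $G-xy$ has a path of length at most $\beta$ from $x$ to $t$, and this path must visit $o$. If $y\neq o$, this implies $t\in B_G(o)\cap B_G(y)$. If $y=o$, the path needs at least two steps to reach $o$, so $t\in Z$. In both cases there are only $O(P/q)$ such vertices $t$. As $|H|=O(P/q)$ too, (R1) follows.
\qed
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\beta\geq2$ and $\beta\leq D\leq2\beta-1$ be integers, and let $F$ be an oriented graph. There are a set of players $V\supset V(F)$, a player $o\notin V(F)$, a link cost $\alpha>1$ and a profile $S$, with outcome graph $G$, such that:
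\begin{enumerate}
\item $\diam(G)=D$, and $d_G(u,v)=\min\{d_F(u,v),D\}$ for all $u,v\in V(F)$;
\item every edge of $F$ is bought by its tail;
\item $S$ is a strict \NE of $\langle V,(w_u)_{u\in V},\alpha,\beta\rangle$ whenever $w_o\geq1$ and all other weights are $1$.
\end{enumerate}
In particular, $S$ is a strict \NE both of a game with unit weights and no celebrity and of a game with exactly one celebrity.
\end{theorem}

\begin{proof}
Add an isolated vertex to $F$, and let $k$ be the resulting number of vertices. Take $G$ and $o$ from Lemma~\ref{lem:center}. The added vertex is at distance $D$ from the rest of $F$, so $\diam(G)=D$. The graph $G$ is $(P,\varepsilon)$-rigid with center $o$ for some $\varepsilon=O(1/q)$, and its order $n$ satisfies $\ln n\leq k\beta^2\ln(q+1)$. Hence Proposition~\ref{prop:stable} applies when $q$ is large enough. It provides $S$, with $\alpha=3P/4$. For the last assertion take $w_o=1$ and $w_o>\alpha$, respectively.
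\qed
\end{proof}

\begin{corollary}\label{cor:spectrum}
Let $\beta\geq2$ and let $D$ be an integer. Some celebrity game with critical distance $\beta$ has a connected \NE graph of diameter $D$ that is not a tree if and only if $\beta/2<D\leq2\beta-1$. All these values occur with unit weights.
\end{corollary}

\begin{proof}
A connected \NE graph that is not a tree has diameter greater than $\beta/2$ by \cite[Section 4]{ABDMS}, and at most $2\beta-1$ by Proposition~\ref{prop:upper}. For $\beta\leq D\leq2\beta-1$, apply Theorem~\ref{thm:main} to a triangle.

For $\beta/2<D<\beta$, take a directed cycle on $2D+1$ players, with unit weights and $\alpha=1/2$. Each player pays $\alpha$, and every nonempty strategy costs at least that much. A player who buys nothing becomes the end of a path of length $2D>\beta$, and pays at least $1$.
\qed
\end{proof}

Recall that in the MaxBD game with bound $\beta$, player $u$ pays $|S_u|$ if all players are within distance $\beta$ of her, and has infinite cost otherwise \cite{BGP}.

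\begin{corollary}\label{cor:universal}
Let $\beta\geq2$ and let $F$ be a connected graph.
\begin{enumerate}
\item $F$ is an isometric subgraph of a \NE graph of some celebrity game with critical distance $\beta$ if and only if $\diam(F)\leq2\beta-1$. The same holds if we only allow games with unit weights, or only games with exactly one celebrity.
\item If we only allow games in which all players are celebrities, or only MaxBD games with bound $\beta$, the condition becomes $\diam(F)\leq\beta$.
\end{enumerate}
In all cases the equilibrium can be taken to be strict.
\end{corollary}

\begin{proof}
The first statement follows from Proposition~\ref{prop:upper} and from Theorem~\ref{thm:main} with $D=2\beta-1$.

In the games of the second statement, a player gains by buying links to all the players who are farther than $\beta$ from her, if there are any. So the condition is necessary. Conversely, take $S$ from Theorem~\ref{thm:main} with $D=\beta$. Under $S$ players pay only for links. As $S$ is a strict \NE for unit weights, any strategy other than $S_x$ that keeps everybody within distance $\beta$ of $x$ has more than $|S_x|$ links. Thus $S$ is a strict \NE of the MaxBD game.

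Now take any weights and any link cost $\alpha'<\wm$. Let $S'_x\neq S_x$, and let $S''_x$ be obtained from $S'_x$ by adding the players that it leaves farther than $\beta$ from $x$. Then $S'_x$ costs at least $\alpha'|S''_x|$, and strictly more if $S''_x\neq S'_x$. Also $|S''_x|\geq|S_x|$, strictly if $S''_x\neq S_x$. At least one of the two inequalities is strict, so $S$ is a strict \NE.
\qed
\end{proof}

\section{Conclusions and Open Problems}
\label{sec:conclu}

For every $\beta\geq2$ we have determined the possible diameters of connected non-tree \NE graphs of celebrity games, and the graphs that embed isometrically in \NE graphs. The largest diameter is $2\beta-1$. It remains so if we require unit weights, or the presence of a celebrity, or strict equilibria.

Our examples are large. They have about $q^{k\beta^2}$ players, and in the unit-weight games $\alpha$ is of order $n^{1-1/\beta}$. Some growth of $\alpha$ is unavoidable. If two players in a \NE graph are at distance $D>\beta$, a link between them brings its buyer at least $D-\beta$ new players, so $\alpha\geq(D-\beta)\wm$. We do not know the least ratio $\alpha/\wm$, or the least number of players, that allows diameter $2\beta-1$. In particular, we do not know whether either can be polynomial in $\beta$.

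Proposition~\ref{prop:upper} uses a deviation in which a player replaces all her links. If a player may only add, drop or swap one link, diameter $2\beta$ is possible for $\beta=2$ \cite{HLSS}. It would be interesting to know whether this is so for every $\beta$.

\end{document}
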